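\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Dm}{D_{\mathrm m}}
\newcommand{\Dc}{D_{\mathrm c}}
\newcommand{\Rc}{R_{\mathrm c}}
\newcommand{\Rth}{R_{\mathrm{th}}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{What a Mismatched Likelihood Ratio Reveals in Soft Covering:\\
Thresholds, Precision and Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider testing the channel output of a random fixed-composition code
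against i.i.d.\ noise, when the detector has access to the codebook only
through a log-likelihood ratio (LLR) computed for a wrong channel $\tilde W$.
Both $\tilde W$ and the true channel $W$ are discrete, memoryless and strictly
positive. Merhav found the critical rate $\Rc$ above which comparing this LLR
with a constant cannot make both error exponents positive. We find the rates at
which the LLR itself stops being useful, with strong converses. For thresholds
tuned to the block length and the output type, we derive the exact exponent
tradeoff. The critical rate becomes that of the \emph{squared} metric, and
$\tilde W\propto\sqrt W$ already attains the matched exponents. For arbitrary
tests of the exact LLR, the critical rate has a single-letter formula that
involves the Galois conjugates and $p$-adic absolute values of the metric. It
equals $I(X;Y)$ for almost every $\tilde W$, but not for all. Finally, assuming
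$\Rc>0$, we determine the critical rate when the LLR is read with a uniformly
distributed error of size $e^{-n\kappa}$, for every $\kappa>0$.
\end{abstract}

\section{Introduction}

When a word from a random codebook of rate $R>I(X;Y)$ is sent over a memoryless
channel, the output carries almost no trace of the particular codebook. This is
the soft covering phenomenon \cite{Wyner,HanVerdu}, whose exact exponents are
known under several criteria \cite{PTM,YagliCuff}. Merhav \cite{M1} recast it
as a Neyman--Pearson test between the output of the code and i.i.d.\ noise, and
derived the false-alarm (FA) and missed-detection (MD) exponents. In \cite{M2}
he allowed the log-likelihood ratio (LLR) to be computed for a wrong channel
$\tilde W$. He found the critical rate $\Rc\le I(X;Y)$ above which no constant
threshold on the normalized LLR makes both exponents positive.

The rate $\Rc$ describes one way of using the LLR, and under mismatch the
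Neyman--Pearson lemma no longer says that this way is the best. Suppose that a
fixed device holds the codebook and computes the mismatched LLR, and that we may
process its reading as we like. Has the evidence of the transmitted codeword
disappeared above $\Rc$, or has it only moved to less significant digits? If it
has moved, how much rate does each further digit buy?

We answer these questions for random fixed-composition codes and strictly
positive $W$ and $\tilde W$. Recall that the LM rate of mismatched decoding
\cite{SFSM} has the form $\sup_{s\ge0}\Phi(s\log q)$, where $q$ is a normalized
version of $\tilde W$ and $\Phi$ is defined in \eqref{eq:Phi} below. In these
terms, $\Rc=\max_{0\le s\le1}\Phi(s\log q)$. We prove three results.

\begin{enumerate}
\item If the threshold may depend on the block length and the output type, the
critical rate is $\Rth=\max_{0\le s\le2}\Phi(s\log q)$. This exceeds $\Rc$
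whenever $\Rc$ is below the LM rate. We also find the whole exponent tradeoff.
\item If any test of the exact LLR is allowed, the critical rate is
$R^*=\sup\Phi(2\log|q|)$, where $|\cdot|$ ranges over all multiplicative
seminorms on the ring generated by the entries of $q$ and their inverses.
\item If $\Rc>0$ and the LLR is read with a uniform error of size
$e^{-n\kappa}$, we find the critical rate for every $\kappa>0$. For algebraic
$q$ it reaches $R^*$ at a finite $\kappa$. For every other $q$, no test has a
higher critical rate than a threshold test.
\end{enumerate}

The closest earlier work is \cite{M2}. Related detection problems for random
codes appear in \cite{M3,WM}, and mismatched tests between two memoryless
sources in \cite{BG}. A restriction of $s$ to $[0,1]$ also occurs for the
mismatched likelihood decoder \cite{SMG}. The factor of two in $\Rth$ comes from
the square-root fluctuations of type-class enumerators. The same fluctuations
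shape the exponents in \cite{PTM,YagliCuff}, and they cause the transition of
the random energy model at half the critical inverse temperature \cite{BKL}. The
use of Galois conjugates to separate the values of a random sum goes back to
Garsia \cite{Garsia}, and a dependence of rates on arithmetic is known for
interference channels \cite{EO}. The main step in our converses shows that if no
seminorm exposes the transmitted codeword, then its contribution to the LLR can
be reproduced \emph{exactly} by a statistically invisible change in the other
codewords. This step uses Berkovich's spectral radius formula \cite{Berkovich},
in the spirit of the construction of small sections in arithmetic geometry
\cite{Zhang}.

Section~\ref{sec:setup} defines the problem and Section~\ref{sec:disguise}
develops the tool shared by all the converses. Sections~\ref{sec:th},
\ref{sec:exact} and~\ref{sec:prec} prove the three results.
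Section~\ref{sec:disc} discusses the binary symmetric channel (BSC), and
Section~\ref{sec:concl} concludes.

\section{Setup, Notation and Objectives}
\label{sec:setup}

Let $W$ and $\tilde W$ be channels between finite alphabets $\calX$ and $\calY$.
\emph{Throughout, all entries of $W$ and $\tilde W$ are positive, and the rows
of $\tilde W$ are not all equal.} The input distribution $P_X$ has positive
rational entries, and $n$ runs over the multiples of their common denominator.
Let $P=P_X\otimes W$, let $P_Y$ be its output marginal, and let
$P_0=P_X\times P_Y$. For $R>0$, the codebook consists of $M=\lceil e^{nR}\rceil$
words $x^n(m)$, drawn independently and uniformly from the type class of $P_X$.
Under $\calH_0$, $y^n\sim P_Y^{\otimes n}$. Under $\calH_1$, $y^n$ is the output
of $W^n$ for a uniformly chosen codeword. The mismatched LLR is
\[
\tilde\Lambda=\frac1n\log
\frac{\sum_m\tilde W^n(y^n|x^n(m))}{M\,\tilde P_Y^{\otimes n}(y^n)},
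\qquad \tilde P_Y(y)=\sum_xP_X(x)\tilde W(y|x).
\]

Every joint distribution $Q$ below has $Q_X=P_X$, and a \emph{type} is one for
which $nQ$ is an integer matrix. A type is \emph{$\delta$-typical} if
$\|Q-P\|_1\le\delta$. We write $I_Q=I_Q(X;Y)$, $\Dm(Q)=D(Q_Y\|P_Y)$,
$\Dc(Q)=D(Q\|P)$ and $\calQ=\{Q:Q_Y=P_Y\}$. For matrices indexed by
$\calX\times\calY$, put $\ip hk=\sum h(x,y)k(x,y)$ and
$z^k=\prod z(x,y)^{k(x,y)}$. The row and column sums of a matrix are called its
\emph{marginals}.

Fix letters $x_0$ and $y_0$, and normalize the metric as
\[
q(x,y)=\frac{\tilde W(y|x)\tilde W(y_0|x_0)}{\tilde W(y_0|x)\tilde W(y|x_0)},
\qquad g=\log q.
\]
Let $N(Q)$ be the number of codewords that have joint type $Q$ with $y^n$, and
define
\[
S=V(N),\qquad\text{where}\quad V(\nu)=\sum_Q\nu(Q)\,q^{nQ}.
\]
Since the code has a fixed composition, $\tilde\Lambda-\frac1n\log S$ depends
only on $n$, $M$ and the type of $y^n$. We may therefore work with $S$.

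For a real matrix $h$ and $a\ge0$, define
\begin{align}
\Phi(h)&=\min_{Q\in\calQ}\{I_Q+\ip h{P-Q}\},\label{eq:Phi}\\
\sigma_a(h,R)&=\max_{Q\in\calQ:\,I_Q\le R}\{a(R-I_Q)+\ip h{Q-P}\}.\notag
\end{align}
The function $\Phi$ is concave and is unchanged when a matrix $u(x)+u'(y)$ is
added to $h$. Also $\Phi(0)=0$ and $\Phi(h)\le\Phi(\log W)=I(X;Y)$. The function
$\sigma_a$ is continuous and nondecreasing in $R$, and strictly increasing if
$a>0$. Informally, $\sigma_1(g,R)$ and $\sigma_{1/2}(g,R)$ measure the size and
the fluctuations of the sum over the other codewords, relative to the term of
the transmitted one.

The critical rate of \cite[Proposition 1]{M2}, and its counterpart for the
squared metric, are
\begin{align}
\Rc&=\min_{Q\in\calQ}\{I_Q+[\ip g{P-Q}]_+\}=\max_{0\le s\le1}\Phi(sg),
\label{eq:Rc}\\
\Rth&=\min_{Q\in\calQ}\{I_Q+2[\ip g{P-Q}]_+\}=\max_{0\le s\le2}\Phi(sg).
\label{eq:Rth}
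\end{align}
To match \eqref{eq:Rc} with \cite{M2}, note that
$D(Q\|P_X\otimes\tilde W)-I_Q+\ip gQ$ is constant on $\calQ$. The second
equalities follow from the minimax theorem. By \eqref{eq:Rth},
$\sigma_{1/2}(g,R)$ is negative for $R<\Rth$ and positive for $R>\Rth$.

A test may be designed with knowledge of $P_X$, $W$, $\tilde W$, $R$ and $n$,
but \emph{it depends on the codebook only through $\tilde\Lambda$}. Without this
restriction it could compute the matched LLR. We study three classes.
\begin{itemize}
\item A \emph{threshold test} decides $\calH_1$ iff $S\ge t$, where $t$ depends
on $n$ and the type of $y^n$.
\item An \emph{exact test} is any, possibly randomized, function of
$(y^n,\tilde\Lambda)$.
\item A \emph{test of precision $\kappa$} is any such function of
$(y^n,\tilde\Lambda+e^{-n\kappa}U)$, where $U$ is uniform on $[-1,1]$ and
independent of everything else.
\end{itemize}
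Let $\alpha_n$ and $\beta_n$ be the FA and MD probabilities given the codebook.
We say that a class has \emph{critical rate} $r$ if two conditions hold. For
$R<r$, some sequence of tests in the class makes both $\E\alpha_n$ and
$\E\beta_n$ decay exponentially. For $R>r$, there is $c>0$ such that, for large
$n$, every test in the class satisfies
\begin{equation}
\E\{1-\beta_n\}\le\E\min\{1,(n+1)^{|\calX|}\alpha_n\}+e^{-cn}.
\label{eq:conv}
\end{equation}
Both conditions also describe typical codes. The first gives almost sure
exponential decay, by Markov's inequality and the Borel--Cantelli lemma. By the
second, if $\alpha_n$ is exponentially small with probability tending to one,
then $\beta_n\to1$ in probability. Our objective is to find the critical rates
of the three classes.

\section{Disguising the Transmitted Codeword}
\label{sec:disguise}

Fix $y^n$. Let $N$ and $N'$ be the multinomial enumerator vectors of $M$ and of
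$M-1$ independent random codewords, and let $e_Q$ denote a unit vector. Under
$\calH_0$, $S$ is distributed as $V(N)$. Under $\calH_1$, given that the
transmitted word has joint type $Q$ with $y^n$, it is distributed as
$V(N'+e_Q)$. Uniformly in $Q$,
\[
\mu(Q):=\E N(Q)=\exp\{n(R-I_Q)+O(\log n)\}.
\]
For each $\epsilon>0$, Bernstein's inequality shows that both $\nu=N$ and
$\nu=N'$ satisfy
\begin{equation}
|\nu(Q)-\mu(Q)|\le e^{n\epsilon}\max\{1,\sqrt{\mu(Q)}\}\quad\text{for all }Q,
\label{eq:conc}
\end{equation}
except with doubly exponentially small probability.

A real matrix with zero marginals is within $O(1)$ of an integer matrix with
zero marginals: round the entries outside one row and one column. Hence, given a
positive $Q_1\in\calQ$ and a small $\delta$, every $\delta$-typical type shares
its marginals with a type that is within $\delta+O(1/n)$ of $Q_1$. We call the
latter a \emph{rounding} of $Q_1$.

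\begin{lemma}
\label{lem:shift}
For every integer vector $a$ with $\sum_Qa(Q)=1$, the total variation distance
between $N'+a$ and $N$ is at most $\sum_Q|a(Q)|/\sqrt{\mu(Q)}$.
\end{lemma}

\begin{proof}
The multinomial formula gives
\begin{equation}
\Pr\{N'+e_Q=\nu\}=\frac{\nu(Q)}{\mu(Q)}\Pr\{N=\nu\}.
\label{eq:bias}
\end{equation}
So the distance between $N'+e_Q$ and $N$ is
$\frac12\E|N(Q)/\mu(Q)-1|\le1/\sqrt{\mu(Q)}$. By translation, this is also the
distance between $N-e_Q$ and $N'$. Write $a$ as an alternating sum
$e_{Q_1}-e_{Q_2}+\dots+e_{Q_l}$ of $l=\|a\|_1$ terms. Absorb the terms one at a
time, passing from $N'$ to $N$ and back, and use the triangle inequality.
\end{proof}

A \emph{disguise} of a type $Q$ is a polynomial $F(z)=\sum a(Q')z^{nQ'}$ with
integer coefficients, where $Q'$ runs over the types with the same marginals as
$Q$, such that $F(\mathbf1)=1$. Here $\mathbf1$ is the all-ones matrix. For any
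polynomial supported on types, put
\[
\cost(F)=\sum_{Q'}|a(Q')|\,e^{n(I_{Q'}-R)/2}.
\]
When a precision $\kappa$ is given, we write $\rho=\sigma_1(g,R)-\kappa$.

\begin{lemma}
\label{lem:conv}
Suppose that there are $c,\delta>0$ such that, for large $n$, every
$\delta$-typical type $Q$ has a disguise $F$ with $\cost(F)\le e^{-cn}$. Then
\eqref{eq:conv} holds, possibly with a smaller constant,
\begin{enumerate}
\item[(a)] for threshold tests, if always $F(q)\ge q^{nQ}$;
\item[(b)] for exact tests, if always $F(q)=q^{nQ}$;
\item[(c)] for tests of precision $\kappa$, if always
$|F(q)-q^{nQ}|\le q^{nQ}e^{n(\rho-c)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $\calH_1$, the transmitted type $Q$ is $\delta$-typical except with
exponentially small probability. Condition on $y^n$ and on such a $Q$. We claim
that replacing $S=V(N')+q^{nQ}$ by $V(N')+F(q)$ lowers the probability of
deciding $\calH_1$ by at most an exponentially small amount.

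This is clear in (a) and (b). In (c), define the test arbitrarily for $S\le0$.
By mixing a maximizer with $P_0$, choose a positive $Q_1\in\calQ$ with
$I_{Q_1}<R$ that attains $\sigma_1(g,R)$ to within $c/4$. Decrease $\delta$ if
necessary, and apply \eqref{eq:conc} to a rounding of $Q_1$. Except with doubly
exponentially small probability, this gives
$V(N')\ge q^{nQ}e^{n[\sigma_1(g,R)-c/2]}$. On that event the replacement changes
$\tilde\Lambda$ by $O(e^{-n(\kappa+c/2)})$. It therefore changes the law of the
reading by $O(e^{-nc/2})$ in total variation, which proves the claim.

By Lemma~\ref{lem:shift}, $V(N')+F(q)$ is exponentially close to $V(N)$ in total
variation. Let $\bar P$ be the law of $y^n$ under $\calH_1$, averaged over the
codebook. We have shown that $\E\{1-\beta_n\}\le\E\bar\alpha_n+e^{-c'n}$, where
$\bar\alpha_n$ is the probability of deciding $\calH_1$ when $y^n\sim\bar P$
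independently of the codebook. The type class of $P_X$ has
$P_X^{\otimes n}$-probability at least $(n+1)^{-|\calX|}$, so
$\bar P\le(n+1)^{|\calX|}P_Y^{\otimes n}$. Hence
$\bar\alpha_n\le\min\{1,(n+1)^{|\calX|}\alpha_n\}$.
\end{proof}

To construct disguises we use the monomials
\[
\zeta_{xy}=\frac{z(x,y)\,z(x_0,y_0)}{z(x,y_0)\,z(x_0,y)}.
\]
Their exponents have zero marginals, and $\zeta_{xy}(q)=q(x,y)$. Since
$q\ne\mathbf1$, we can fix one $\zeta\in\{\zeta_{xy}^{\pm1}\}$ with
$\lambda:=\zeta(q)>1$. If $q$ has a transcendental entry, we choose $\zeta$ so
that $\lambda$ is transcendental.

\section{Threshold Tests}
\label{sec:th}

Let $\mathcal E(E,R)$ be the supremum of $\liminf(-\frac1n\log\E\beta_n)$ over
sequences of threshold tests with $\liminf(-\frac1n\log\E\alpha_n)\ge E$. Put
$J(Q)=\Dm(Q)+[I_Q-R]_+$.

\begin{theorem}
\label{thm:th}
For all $E>0$ and $R>0$,
\begin{equation}
\mathcal E(E,R)=\min_{Q,Q'}\Bigl\{\Dc(Q):\ Q'_Y=Q_Y,\ J(Q')\le E,\
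\ip g{Q-Q'}\le\tfrac12[R-I_{Q'}]_+\Bigr\}.
\label{eq:tradeoff}
\end{equation}
The critical rate of threshold tests is $\Rth$.
\end{theorem}

\begin{proof}
We begin with the direct part. Given the output type, let $\mathcal F$ be the
set of types $Q'$ with this $Y$-marginal and $J(Q')\le E$. If $\mathcal F$ is
empty, take $t=0$. Otherwise take
\[
t=\sum_{Q'\in\mathcal F}\mu(Q')q^{nQ'}+e^{n(\theta+2\epsilon)},\qquad
\theta=\max_{Q'\in\mathcal F}\bigl\{\ip g{Q'}+\tfrac12[R-I_{Q'}]_+\bigr\}.
\]
On the event \eqref{eq:conc}, the contribution of the types in $\mathcal F$ to
$V(N)$, or to $V(N')$, differs from the first term of $t$ by
$o(e^{n(\theta+2\epsilon)})$. A false alarm then requires a codeword of some
type $Q'\notin\mathcal F$. For each such $Q'$, the probability of this,
including that of the output type, is at most
$e^{-nJ(Q')+o(n)}\le e^{-nE+o(n)}$. A miss with transmitted type $Q$ requires
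$\ip gQ\le\theta+3\epsilon$, and $Q$ has probability at most $e^{-n\Dc(Q)}$. So
the MD exponent is at least the minimum in \eqref{eq:tradeoff} with the last
constraint relaxed by $3\epsilon$. Let $\epsilon\to0$ and use compactness.

For the converse, observe that a feasible pair in \eqref{eq:tradeoff} satisfies
one of the following:
\begin{align*}
\text{(i)}&\quad J(Q')\le E,\quad \ip g{Q-Q'}\le0;\\
\text{(ii)}&\quad \Dm(Q')\le E,\quad I_{Q'}+2[\ip g{Q-Q'}]_+\le R.
\end{align*}
Both systems are convex. Both hold strictly at $(Q_1,P_0)$, for any positive
$Q_1\in\calQ$ with $\ip g{Q_1-P_0}<0$, and such a $Q_1$ exists because
$q\ne\mathbf1$. Mix the given pair slightly with $(Q_1,P_0)$ and round. At an
arbitrarily small price in $\Dc(Q)$, we may thus assume that $Q$ and $Q'$ are
positive types with equal marginals, and that (i) or (ii) holds with a fixed
slack.

Fix $y^n$ of type $Q_Y$, let $t$ be its threshold, and suppose that
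$\Pr\{V(N')+q^{nQ}\ge t\}\ge\frac12$. In case (i), $q^{nQ'}\ge q^{nQ}$, so
\eqref{eq:bias} and the Cauchy--Schwarz inequality give
\[
\frac12\le\frac{\E\{N(Q')\,1\{V(N)\ge t\}\}}{\mu(Q')}
\le\sqrt{\Bigl(1+\frac1{\mu(Q')}\Bigr)\Pr\{V(N)\ge t\}}.
\]
Hence $\E\alpha_n\ge e^{-nJ(Q')-o(n)}$. In case (ii), consider the disguise
\begin{equation}
F=z^{nQ'}[1+b(\zeta-1)],\qquad b=\bigl\lceil q^{n(Q-Q')}/(\lambda-1)\bigr\rceil.
\label{eq:thdisguise}
\end{equation}
It satisfies $F(q)\ge q^{nQ}$, and its cost is at most
$\exp\{\frac n2(I_{Q'}+2[\ip g{Q-Q'}]_+-R)+o(n)\}$, which is exponentially
small. Lemma~\ref{lem:shift} gives $\Pr\{V(N)\ge t\}\ge\frac12-o(1)$, so
$\E\alpha_n\ge e^{-n\Dm(Q')-o(n)}$. In either case the FA constraint is violated
for large $n$. Consequently the probability of a miss given $Q$ exceeds
$\frac12$, and $\E\beta_n\ge e^{-n\Dc(Q)-o(n)}$. This proves
\eqref{eq:tradeoff}.

If $\mathcal E(E,R)=0$ for all $E>0$, then by compactness some pair $(P,Q')$ is
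feasible with $E=0$. This means that $\sigma_{1/2}(g,R)\ge0$. Thus both
exponents can be positive when $R<\Rth$. If $R>\Rth$, choose a positive
$Q_2\in\calQ$ with $I_{Q_2}+2[\ip g{P-Q_2}]_+<R$. Apply
Lemma~\ref{lem:conv}(a) to \eqref{eq:thdisguise}, with $Q'$ a rounding of $Q_2$.
\end{proof}

Since $s\mapsto\Phi(sg)$ is concave, $\Rth>\Rc$ exactly when $\Rc$ is smaller
than the LM rate. For a metric that is a power of the true channel, the theorem
gives the following sharp condition.

\begin{corollary}
Let $\tilde W(\cdot|x)\propto W(\cdot|x)^b$ for every $x$, where $b>0$. If
$b\ge\frac12$, then $\mathcal E(E,R)=\min\{\Dc(Q):J(Q)\le E\}$ for all $E,R>0$,
the same as in the matched case $b=1$. If $b<\frac12$, then $\Rth<I(X;Y)$.
\end{corollary}

\begin{proof}
Taking $Q'=Q$ in \eqref{eq:tradeoff} gives the inequality ``$\le$''. Let
$b\ge\frac12$, and let $(Q,Q')$ be feasible with $J(Q)>E$. Then $J(Q)>J(Q')$, so
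$I_Q>I_{Q'}+[R-I_{Q'}]_+$ and
\[
\Dc(Q)-\Dc(Q')=I_Q-I_{Q'}-\tfrac1b\ip g{Q-Q'}
\ge\bigl(1-\tfrac1{2b}\bigr)[R-I_{Q'}]_+\ge0.
\]
Since $J(Q')\le E$, this gives ``$\ge$''. Finally, $\Phi(sg)=I(X;Y)$ requires
the interior point $P$ to be a minimizer in \eqref{eq:Phi}. Then
$(1-sb)\log W$ has the form $u(x)+u'(y)$, which forces $sb=1$.
\end{proof}

\section{Exact Tests}
\label{sec:exact}

The statistic $S$ lies in the ring
$\A=\mathbb Z[q(x,y)^{\pm1}:x\in\calX,y\in\calY]\subset\mathbb R$. A
\emph{multiplicative seminorm} on a commutative ring is a map to $[0,\infty)$
with $|0|=0$, $|1|=1$, $|\xi\xi'|=|\xi||\xi'|$ and $|\xi+\xi'|\le|\xi|+|\xi'|$.
Examples on $\A$ are the usual absolute value raised to a power in $(0,1]$, the
modulus of a ring homomorphism into $\mathbb C$, and, for rational $q$, any
positive power of a $p$-adic absolute value. The entries of $q$ are units, so
the matrix $\log|q|$ is always finite.

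\begin{theorem}
\label{thm:exact}
The critical rate of exact tests is
\[
R^*=\sup\bigl\{\Phi(2\log|q|):\ |\cdot|\text{ is a multiplicative seminorm on }\A\bigr\}.
\]
\end{theorem}

\subsection{The Direct Part}

Fix a seminorm, let $h=\log|q|$, and suppose that $\Phi(2h)-R=8\eta>0$. Define
$S_0=\sum_Q\lfloor\mu(Q)\rfloor q^{nQ}\in\A$. Decide $\calH_1$ iff the type of
$y^n$ is within $\delta$ of $P_Y$ and, in this seminorm,
\[
|S-S_0|\ge e^{n(\ip hP-2\eta)}.
\]
For $\nu=N$ or $N'$, the expected ordinary absolute value of
$\nu(Q)-\lfloor\mu(Q)\rfloor$ is at most $3\sqrt{\mu(Q)}$, as one sees by
treating $\mu(Q)<1$ and $\mu(Q)\ge1$ separately. The seminorm of an integer is
at most its ordinary absolute value. Hence, for such $y^n$,
\[
\E|V(\nu)-S_0|\le
\exp\Bigl\{n\max_Q\bigl[\tfrac12(R-I_Q)+\ip hQ\bigr]+o(n)\Bigr\}
\le e^{n(\ip hP-3\eta)}.
\]
The last step holds for small $\delta$ and large $n$ by compactness, because the
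maximum over $\calQ$ equals $\ip hP-4\eta$. Markov's inequality now shows that
$\E\alpha_n\le e^{-n\eta}$. Under $\calH_1$, with a $\delta$-typical transmitted
type and small $\delta$, we have
$|S-S_0|\ge e^{n(\ip hP-\eta)}-|V(N')-S_0|$. So $\E\beta_n$ decays exponentially
as well.

\subsection{The Converse}

We need disguises that reproduce $q^{nQ}$ exactly. The plan is to dominate the
cost by a submultiplicative norm, to find one polynomial of small norm, and to
take its powers.

Let $\B$ be the ring of Laurent polynomials in the variables $z(x,y)$ with
integer coefficients. A polynomial is \emph{homogeneous} if all its exponent
matrices have the same marginals. Fix $R_0\in[0,R)$, put $\eta=(R-R_0)/4$, and
fix any $\omega\in(0,1)$ with $\omega I(X;Y)\le\eta$. For $Q\in\calQ$ let
$Q^\omega=(1-\omega)Q+\omega P$. These points form a compact convex set
$\calQ^\omega$ of positive matrices. For a constant $L>R$ and a real matrix $k$,
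define
\begin{equation}
\psi(k)=\inf_{t\ge0,\ Q\in\calQ^\omega}
\Bigl\{\frac t2(I_Q-R+\eta)+L\|k-tQ\|_1\Bigr\}.
\label{eq:psi}
\end{equation}
Then $\psi(0)=0$, and $\psi$ is $L$-Lipschitz and positively homogeneous. It is
subadditive because $I_Q$ is convex on $\calQ$. Therefore
\[
\Bigl\|\sum_ka_kz^k\Bigr\|=\sum_k|a_k|\,e^{\psi(k)}
\]
is a submultiplicative norm on $\B$ with $\|1\|=1$. Taking $t=1$ and using
convexity again,
\begin{equation}
\psi(Q^\omega)\le\tfrac{1-\omega}2(I_Q-R_0)-\eta,\qquad Q\in\calQ.
\label{eq:psibound}
\end{equation}

We now choose $L$. The function
$f(k)=\frac12\|k\|_1(I_{k/\|k\|_1}-R)$ is positively homogeneous, and uniformly
continuous near $\calQ^\omega$. If the expression in braces in \eqref{eq:psi} is
negative, then $t>0$ and $\|k/t-Q\|_1<R/(2L)$. Fix $L$ so large that this
implies $k>0$ and $f(k/t)\le f(Q)+\eta/2$. Then $\psi(k)<0$ implies $k>0$ and
$f(k)\le\psi(k)$. A nonzero integer coefficient has modulus at least one, so we
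obtain the following.

\begin{quote}
(A) If $F$ is homogeneous with the marginals of $nQ$, for a type $Q$, and
$\|F\|<1$, then $F$ is supported on types and $\cost(F)\le\|F\|$.
\end{quote}

Let $n_0\ge4L|\calX||\calY|/\eta$ be an integer and let
$k_0=\lfloor n_0P\rfloor$, so that $L\|k_0-n_0P\|_1\le n_0\eta/4$. A \emph{block
of order $j$} is a homogeneous polynomial with the marginals of $jk_0$ and norm
at most $e^{-jn_0\eta/2}$. Let $\ell=\lfloor n/(jn_0)\rfloor$ and
$\delta\le\eta/(8L)$. For a $\delta$-typical $Q$ we have
$L\|nQ-\ell jk_0\|_1\le3n\eta/8+O(1)$. Submultiplicativity then gives the
following.

\begin{quote}
(B) For fixed $j$, the product of $z^{nQ-\ell jk_0}$ and any $\ell$ blocks of
order $j$ is homogeneous with the marginals of $nQ$ and has norm
$O(e^{-n\eta/8})$.
\end{quote}

Blocks are supplied by Berkovich's theorem \cite[Theorem 1.3.1]{Berkovich}: in a
commutative Banach ring with identity, the spectral radius of an element is the
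maximum of its values under the bounded multiplicative seminorms. Applied to the
separated completion of $\B/\mathfrak a$, for an ideal $\mathfrak a$, it says
that
\begin{equation}
\lim_{j\to\infty}\ \inf_{F\in G^j+\mathfrak a}\|F\|^{1/j}=\sup_\chi\chi(G),
\qquad G\in\B.
\label{eq:berk}
\end{equation}
Here $\chi$ runs over the multiplicative seminorms on $\B$ that vanish on
$\mathfrak a$ and satisfy $\chi\le\|\cdot\|$. If the completion is the zero
ring, both sides are zero.

\begin{lemma}
\label{lem:block}
Suppose that $\xi\in\A$ satisfies
\begin{equation}
\log|\xi|\le n_0\tfrac{1-\omega}2\bigl[R_0-\Phi(2\log|q|)\bigr]
\label{eq:hyp}
\end{equation}
for every multiplicative seminorm on $\A$. Then, for all large $j$, there is a
block $F$ of order $j$ with $F(q)=\xi^jq^{jk_0}$. If $\xi=1$, it can be chosen
so that also $F(\mathbf1)=1$.
\end{lemma}

\begin{proof}
Let $\B_0\subset\B$ be the subring of homogeneous polynomials with zero
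marginals. It contains every $\zeta_{xy}^{\pm1}$, so evaluation at $q$ maps it
onto $\A$. Choose $G\in\B_0$ with $G(q)=\xi$, taking $G=1$ if $\xi=1$. Let
$\mathfrak p_q$ be the ideal of polynomials all of whose homogeneous components
vanish at $q$, and define $\mathfrak p_{\mathbf1}$ in the same way. Take
$\mathfrak a=\mathfrak p_q\cap\mathfrak p_{\mathbf1}$ if $\xi=1$, and
$\mathfrak a=\mathfrak p_q$ otherwise.

Let $\chi$ be as in \eqref{eq:berk}, and let $\gamma(x,y)=\log\chi(z(x,y))$,
which is finite because $z(x,y)$ is a unit. We have $\ip\gamma k\le\psi(k)$ for
integer $k$, and hence, by homogeneity and continuity, for all real $k$. In
particular, the entries of $\gamma$ lie in $[-L,L]$. Write
$P=Q^\omega+(1-\omega)(P-Q)$, apply \eqref{eq:psibound}, and minimize over
$Q\in\calQ$. This gives
\begin{equation}
\ip\gamma P\le\tfrac{1-\omega}2[\Phi(2\gamma)-R_0]-\eta.
\label{eq:gammaP}
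\end{equation}
We claim that
\begin{equation}
\log\chi(G)\le n_0\tfrac{1-\omega}2[R_0-\Phi(2\gamma)].
\label{eq:chiG}
\end{equation}
Suppose first that $\chi$ vanishes on $\mathfrak p_q$. Then $|G'(q)|:=\chi(G')$,
for $G'\in\B_0$, is a well-defined multiplicative seminorm on $\A$. The matrix
$\log|q(x,y)|=\log\chi(\zeta_{xy})$ differs from $\gamma$ by a matrix
$u(x)+u'(y)$, so \eqref{eq:chiG} is exactly \eqref{eq:hyp}. Otherwise $\xi=1$,
and $\chi$ vanishes on $\mathfrak p_{\mathbf1}$ because its kernel is a prime
ideal. Then $\chi(\zeta_{xy})=1$ for all $x$ and $y$, so
$\Phi(2\gamma)=\Phi(0)=0$, and \eqref{eq:chiG} holds because $G=1$.

By \eqref{eq:gammaP}, \eqref{eq:chiG} and the choice of $k_0$, every such $\chi$
satisfies $\chi(Gz^{k_0})\le e^{-3n_0\eta/4}$. By \eqref{eq:berk}, for large $j$
there is $F\in(Gz^{k_0})^j+\mathfrak a$ with $\|F\|\le e^{-jn_0\eta/2}$. Its
homogeneous component with the marginals of $jk_0$ is the required block.
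\end{proof}

Now let $R>R^*$ and take $R_0=R^*$. Then $\xi=1$ satisfies \eqref{eq:hyp}. Fix a
block $F$ as in the lemma. By (A) and (B), for every $\delta$-typical $Q$ and
large $n$, the polynomial $z^{nQ-\ell jk_0}F^\ell$ is a disguise of $Q$ with
exponentially small cost. Its value at $q$ is $q^{nQ}$.
Lemma~\ref{lem:conv}(b) completes the proof of Theorem~\ref{thm:exact}.
\hfill$\square$

\subsection{Generic and Algebraic Metrics}

Call $q$ \emph{algebraic} if all its entries are algebraic numbers. In that
case, let $K$ be the number field that they generate. For a place $v$ of $K$,
let $|\cdot|_v$ extend the usual or the $p$-adic absolute value of $\mathbb Q$,
let $d_v$ be the local degree, and put $g_v=\log|q|_v$. The given embedding
$K\subset\mathbb R$ is a place $v_0$, with $d_{v_0}=1$ and $g_{v_0}=g$.

\begin{corollary}
\label{cor:alg}
For Lebesgue almost every $\tilde W$, $R^*=I(X;Y)$. If $q$ is algebraic, then
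\[
R^*=\max\Bigl\{\max_{v\ \mathrm{archimedean}}\ \max_{0\le s\le2}\Phi(sg_v),\
\max_{v\ \mathrm{finite}}\ \sup_{s\ge0}\Phi(sg_v)\Bigr\}.
\]
\end{corollary}

\begin{proof}
For almost every $\tilde W$, the entries $q(x,y)$ with $x\ne x_0$ and $y\ne y_0$
are algebraically independent. A homomorphism $\A\to\mathbb R$ can then send
them to the square roots of the corresponding ratios for $W$. Its modulus gives
the value $\Phi(\log W)=I(X;Y)$.

If $q$ is algebraic, the quotient of $\A$ by a nonzero prime ideal is a finite
field. So a seminorm with nonzero kernel takes only the values $0$ and $1$, and
contributes $\Phi(0)=0$. Every other seminorm extends to $K$. By Ostrowski's
theorem it is trivial or equals $|\cdot|_v^s$, where $0<s\le1$ for archimedean
$v$ and $s>0$ for finite $v$.
\end{proof}

\section{Tests of Finite Precision}
\label{sec:prec}

In this section we assume that $\Rc>0$. By \eqref{eq:Rc}, this means that
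$\ip g{P-P_0}>0$: on average, the metric prefers the transmitted codeword to an
independent one.

For algebraic $q$, let $\calV$ be the finite set consisting of the archimedean
places and the places with $g_v\ne0$. Let
$\mathcal O_\calV=\{w\in K:|w|_v\le1\text{ for }v\notin\calV\}$, a ring that
contains $\A$. Define
\[
\sigma^v(R)=\begin{cases}\sigma_{1/2}(g_v,R),&v\text{ archimedean},\\
\sigma_0(g_v,R),&v\text{ finite},\end{cases}
\qquad
\Sigma(R)=\sum_{v\in\calV\setminus\{v_0\}}d_v\,\sigma^v(R).
\]
Directly from the definitions, whenever $|\cdot|_v^s$ is a seminorm,
\begin{equation}
s\,\sigma^v(R)\le\tfrac12[R-\Phi(2sg_v)].
\label{eq:sv}
\end{equation}
Finally, let
\[
R_1(\kappa)=\min\{R\ge0:\sigma_1(g,R)\ge\kappa\},\qquad
R_2(\kappa)=\min\{R\ge0:\sigma_1(g,R)+\Sigma(R)\ge\kappa\},
\]
with the convention that $R_2(\kappa)=0$ if $q$ is not algebraic.

\begin{theorem}
\label{thm:prec}
If $\Rc>0$, then for every $\kappa>0$ the critical rate of tests of precision
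$\kappa$ is
\[
R(\kappa)=\max\bigl\{\min\{R_1(\kappa),\Rth\},\ \min\{R_2(\kappa),R^*\}\bigr\}.
\]
Rates below $\min\{R_1(\kappa),\Rth\}$ are achieved by comparing the reading
with a threshold.
\end{theorem}

The proof uses two standard facts about number fields.

\begin{quote}
(C) For each $\theta>0$, only finitely many $w\in\mathcal O_\calV$ satisfy
\[
|w-1|_{v_0}\prod_{v\in\calV\setminus\{v_0\}}|w|_v^{d_v}<H(w)^{-\theta},
\qquad\text{where } H(w)=\prod_v\max\{1,|w|_v\}^{d_v}.
\]

(D) There is a constant $C$ such that, whenever real numbers $b_v$ satisfy
$\sum_{v\in\calV}d_vb_v\ge C$, some nonzero $\xi\in\A$ has $\log|\xi|_v\le b_v$
for all $v\in\calV$.
\end{quote}

Fact (C) is the Schmidt--Schlickewei subspace theorem
\cite[Section 7.2]{BombieriGubler} for the vector $(X_1,X_2)=(w,1)$, with the
linear forms $X_1-X_2,X_2$ at $v_0$ and $X_1,X_2$ at the other places. With
$\mathcal O_\calV$ in place of $\A$, fact (D) is the adelic form of Minkowski's
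theorem \cite[Section 14]{Cassels}. To pass to $\A$, choose a positive integer
$D$ with $D\mathcal O_K\subset\A$, where $\mathcal O_K$ is the ring of integers.
Since $\mathcal O_\calV=\mathcal O_K[q^{\pm1}]$, we have
$D\mathcal O_\calV\subset\A$, and multiplication by $D$ only changes $C$.

\begin{proof}[Proof of Theorem~\ref{thm:prec}]
We begin with the direct part. Call a nonnegative integer vector \emph{regular}
if it satisfies \eqref{eq:conc} and vanishes on the types with
$I_Q>R+\epsilon$. Both $N$ and $N'$ are regular except with exponentially small
probability. Decide $\calH_1$ iff the reading is within $e^{-n\kappa}$ of the
LLR that corresponds to $S=V(\nu)+q^{nQ}$, for some regular $\nu$ and some
$\delta$-typical $Q$ compatible with $y^n$. Then $\E\beta_n$ decays
exponentially. It remains to exclude a false alarm with a regular $N$.

Suppose that one occurs, and put $w=[V(N)-V(\nu)]/q^{nQ}\in\A$. Given
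$\theta>0$, for small $\epsilon$ and $\delta$ and large $n$ we have
\begin{equation}
|w-1|_{v_0}\le e^{n(\rho+\theta)},\qquad
|w|_v\le e^{n[\sigma^v(R)+\theta]}\quad(v\in\calV).
\label{eq:w}
\end{equation}
Indeed, the false alarm gives $|V(N)-V(\nu)-q^{nQ}|\le4ne^{-n\kappa}V(N)$, and
regularity gives $V(N)\le q^{nQ}e^{n[\sigma_1(g,R)+\theta/2]}$. The second bound
follows from regularity and the triangle inequality at archimedean places, and
from the ultrametric inequality at finite ones. The two bounds in the usual
absolute value hold for non-algebraic $q$ as well.

If $R<\min\{R_1(\kappa),\Rth\}$, then $\rho<0$ and $\sigma_{1/2}(g,R)<0$. For
small $\theta$, \eqref{eq:w} places $w$ near both $1$ and $0$, a contradiction.
Only the lower bound $w\ge1-e^{n(\rho+\theta)}$ is needed for this. So we may
also decide $\calH_1$ on every reading above an accepted one, which gives a
threshold rule.

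Suppose next that $R<\min\{R_2(\kappa),R^*\}$. Then $q$ is algebraic and
$\rho+\Sigma(R)<0$. By the product formula,
\[
\Sigma(R)\ge\sum_{v\ne v_0}d_v\ip{g_v}{P_0-P}=\ip g{P-P_0}>0,
\]
so $\rho<0$. By \eqref{eq:sv} and $R<R^*$, some $\sigma^v(R)$ is negative, so
$w\ne1$ for small $\theta$. By \eqref{eq:w}, the left side of the inequality in
(C) is exponentially small, while $H(w)=e^{O(n)}$. Hence $w$ lies in a finite
set that does not depend on $n$. This contradicts
$0<|w-1|_{v_0}\le e^{n(\rho+\theta)}$ for large $n$.

We turn to the converse, and let $R>R(\kappa)$. If $R>R^*$, apply
Theorem~\ref{thm:exact}. For a $\delta$-typical $Q$, let $Q_*$ be a rounding of
$P_0$. For small $\delta$, the monomial $z^{nQ_*}$ is a disguise of
exponentially small cost, and $q^{nQ_*}\le q^{nQ}$ because $\Rc>0$. If
$R>R_1(\kappa)$, then $\rho>0$, and Lemma~\ref{lem:conv}(c) applies to this
disguise.

In the remaining case, $R>\Rth$, $R>R_2(\kappa)$ and $\rho\le0$. We use the
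construction of Section~\ref{sec:exact} with $R_0\in(\Rth,R)$. Choose
$\rho'<\rho$. If $q$ is algebraic, then $\rho+\Sigma(R)>0$, and we choose
$\rho'$, $R_0$ and $\omega$ so that $\rho'+(1-\omega)\Sigma(R_0)>0$. In that
case we also take $n_0$ so large that
$n_0[\rho'+(1-\omega)\Sigma(R_0)]\ge C$. Write $n_1=jn_0$. We claim that, for
large $j$, there are blocks $F_1$ and $F_2$ of order $j$ whose values
$A_i=F_i(q)/q^{jk_0}$ satisfy
\begin{equation}
A_1>1,\qquad 0<A_2\le e^{n_1\rho'}.
\label{eq:A}
\end{equation}
The sign of a block can be changed, so it suffices to control $|A_2|$.

To construct $F_1$, let $Q_1$ attain $\sigma_{1/2}(g,R_0)>0$. Let $k'$ be an
integer matrix with zero marginals within $O(1)$ of $n_1(1-\omega)(Q_1-P)$, and
put
\[
F_1=\bigl\lceil e^{n_1(1-\omega)(R_0-I_{Q_1})/2}\bigr\rceil\,z^{jk_0+k'}.
\]
By \eqref{eq:psibound}, $\|F_1\|\le e^{-3n_1\eta/4+O(1)}$. Also
$\log A_1=n_1(1-\omega)\sigma_{1/2}(g,R_0)+O(1)$, as required.

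To construct $F_2$ when $q$ is not algebraic, let
$d=\lfloor n_1^{2/3}\rfloor$. There are more than $2^{d^2}$ polynomials in one
variable with degree at most $d$ and coefficients in $\{0,\dots,2^d\}$. Their
values at the transcendental number $\lambda$ are distinct and lie in an
interval of length $e^{O(d)}$. So the difference $\pi$ of two of them satisfies
$0<|\pi(\lambda)|\le2^{-d^2}e^{O(d)}$, while $\|\pi(\zeta)\|=e^{O(d)}$. Since
$d=o(n_1)$ and $n_1=o(d^2)$, we may take $F_2=\pi(\zeta)F_1$.

When $q$ is algebraic, apply (D) with $b_{v_0}=n_0\rho'$ and with
$b_v=n_0(1-\omega)\sigma^v(R_0)$ at the other places of $\calV$. Note that
$\rho'<0<\sigma^{v_0}(R_0)$ and that $\sigma^v=0$ outside $\calV$. The resulting
$\xi$ therefore satisfies $\log|\xi|_v\le n_0(1-\omega)\sigma^v(R_0)$ at every
place. By \eqref{eq:sv} and the list of seminorms in the proof of
Corollary~\ref{cor:alg}, it satisfies \eqref{eq:hyp}. Lemma~\ref{lem:block} now
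supplies $F_2$, with $A_2=\xi^j$. This proves \eqref{eq:A}.

Fix $j$, and use the two blocks as a number system. The number
$r=(1-q^{n(Q_*-Q)})/(\lambda-1)$ is nonnegative and bounded, so $r<A_1^\ell$ for
large $n$. Greedy expansion gives integers $0\le c_i\le A_1/A_2$ with
\[
0\le r-\sum_{i=1}^\ell c_iA_1^{\ell-i}A_2^i<A_2^\ell.
\]
Define
\[
F=z^{nQ_*}+(\zeta-1)\,z^{nQ-\ell jk_0}\sum_{i=1}^\ell c_iF_1^{\ell-i}F_2^i.
\]
Then $F(\mathbf1)=1$. By (B), the second term has norm $O(ne^{-n\eta/8})$, so by
(A), $F$ is a disguise of exponentially small cost. Moreover,
$|F(q)/q^{nQ}-1|\le(\lambda-1)A_2^\ell=O(e^{n\rho'})$. Since $\rho'<\rho$,
Lemma~\ref{lem:conv}(c) completes the proof.
\end{proof}

\section{Discussion}
\label{sec:disc}

Theorem~\ref{thm:prec} shows where $\Rc$ belongs among these rates. When
$\Rc>0$, $R(\kappa)\to\Rc$ as $\kappa\to0$. Thus $\Rc$ is the limit for
\emph{all} tests at subexponential precision, and every gain beyond it comes
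from further digits.

The theorem also shows that the metrics which are best at infinite precision
need not be best at finite precision. For almost every $\tilde W$ with $\Rc>0$,
the exact LLR achieves $I(X;Y)$, yet $R(\kappa)\le\Rth$ for every $\kappa$. An
algebraic metric may have $R^*<I(X;Y)$, but it reaches $R^*$ at a finite
$\kappa$. The reason is that the likely values of $S$ are then only
exponentially close to each other, so a linear number of digits can tell them
apart.

Consider $W=\mathrm{BSC}(p)$ with $p<\frac12$, a uniform $P_X$, and
$\tilde W=\mathrm{BSC}(\tilde p)$. Put $r=(1-\tilde p)/\tilde p$. The only entry
of $q$ other than $1$ is $r^2$. The minimization in \eqref{eq:Phi} gives
$\Phi(2\log|q|)=\varphi(|r^2|)$, where
\[
\varphi(t)=\log2+(1-p)\log t-\log(1+t).
\]
This function vanishes at $t=1$ and increases up to $t=(1-p)/p$, where it equals
$I(X;Y)$. Let $\bar\varphi(t)$ be its value at the point of $[1,(1-p)/p]$
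nearest to $t$. Then $\Rc=\bar\varphi(r)$, $\Rth=\bar\varphi(r^2)$, and
\[
R^*=\begin{cases}
\bar\varphi(\hat r^2),&\text{if $r$ is an algebraic integer},\\
I(X;Y),&\text{otherwise},
\end{cases}
\]
where $\hat r$ is the largest modulus of a Galois conjugate of $r$. Indeed, an
algebraic number fails to be an algebraic integer exactly when $|r|_v>1$ at some
finite place, and a transcendental $r^2$ can be mapped to any nonzero real
number. For $p=0.05$ we have $I(X;Y)=0.714$ bits, and the rates in bits are as
follows.

\begin{center}
\begin{tabular}{cc|ccc}
$\tilde p$&$r$&$\Rc$&$\Rth$&$R^*$\\\hline
$1/6$&$5$&$0.621$&$0.714$&$0.714$\\
$1/3$&$2$&$0.365$&$0.578$&$0.578$\\
$2/5$&$3/2$&$0.234$&$0.411$&$0.714$\\
$1/\sqrt2$&$\sqrt2-1$&$0$&$0$&$0.644$\\
$19/20$&$1/19$&$0$&$0$&$0.714$
\end{tabular}
\end{center}

The model $\tilde p=2/5$ is further from the truth than $\tilde p=1/3$, yet its
LLR supports a higher rate, because the transmitted term stands out
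$2$-adically. For $\tilde p=2/5$, with $\kappa$ in bits, $R(\kappa)=\Rc+\kappa$
up to $\kappa\approx0.18$. It then stays at $\Rth$ until $\kappa\approx1.37$,
and rises again to reach $I(X;Y)$ at $\kappa\approx1.91$.

The last row is the wrong-polarity example of \cite{M2}, where a symmetry
argument is used to conclude that $\Rc=I(X;Y)$. That symmetry holds under
$\calH_0$ but not under $\calH_1$, and the general formula \eqref{eq:Rc} gives
$\Rc=0$. By Theorem~\ref{thm:th}, no threshold helps. For this value of $p$, the
rate $I(X;Y)$ is nevertheless achieved by a $19$-adic test.

\section{Conclusion}
\label{sec:concl}

For random fixed-composition codes and strictly positive channels, we have
determined the rates at which a mismatched LLR still permits exponentially
reliable detection. Tuning the threshold extends the range of the parameter $s$
from $[0,1]$ to $[0,2]$. Arbitrary processing of the exact LLR allows, in
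addition, the usual absolute value to be replaced by any multiplicative
seminorm, and nothing else helps. When $\Rc>0$, Theorem~\ref{thm:prec} gives the
precision that each of these gains requires. We have not determined the error
exponents of tests other than thresholds, nor the finite-precision critical rate
when $\Rc=0$, and we have not treated channels with zero entries.

\end{document}
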